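\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\far}{far}

\title{Spectral-norm Tensor-Train ranks of integral operators\\
without translation invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Quantized Tensor Train (QTT) format compresses an integral operator
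by exploiting similarities between its blocks. We ask what it costs when
the far-field blocks have low rank but are unrelated to one another.

In the Frobenius norm, such a matrix may admit no compression at all. We
show that the spectral norm behaves differently. For $N=2^d$ and
$0<\eps\le 1/2$, every $N\times N$ matrix of rank $k$ and norm at most one
lies within $\eps$ of a matrix with all QTT ranks at most
$8d\sqrt{kN}/\eps$, and some such matrices need rank
$\frac1{16}\min\{N,\sqrt{kN}/\eps\}$. Up to logarithmic factors, the same
worst-case law holds for FMM-compressible matrices on a uniform tree in
fixed dimension. The upper bound extends to their inverses when they are
well conditioned. At fixed accuracy, QTT storage is therefore $kN$ up to
logarithms, as for the fast multipole method. General dyadic
$\mathcal H$-matrices with bounded sparsity constant need an additional
term $N^{2/3}$ in the rank.

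For the Laplace volume integral equation on the unit cube, with random
coefficients in $[0,1]$ drawn independently at the nodes, the optimal rank
at a small fixed accuracy is $\sqrt N$ up to a logarithm, with probability
tending to one. The standard TT-SVD truncation needs rank at least of order
$N/\log N$ for the same accuracy.
\end{abstract}

\section{Introduction}

We study the compression of second-kind integral equations
\begin{equation}
\sigma(x)+\int_\Omega b(x)K(x,y)c(y)\sigma(y)\,dy=f(x),\qquad x\in\Omega,
\tag{IE}\label{eq:IE}
\end{equation}
whose discretization is a dense $N\times N$ system
\begin{equation}
A\sigma=f. \tag{LS}
\end{equation}
For the usual non-oscillatory kernels, a block of $A$ that couples two
separated boxes has small numerical rank $k$. The fast multipole method
(FMM) and the $\mathcal H$-matrix formats use this to represent $A$ by $kN$
numbers, up to logarithmic factors. They ask nothing of the coefficients
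$b$ and $c$.

Corona, Rahimian and Zorin \cite{CRZ} proposed storing $A$ and $A^{-1}$ in
the Quantized Tensor Train (QTT) format. They interpret it as a
hierarchical scheme in which all blocks of a level are expanded in one
basis. The size of that basis is the QTT rank $r$, and the storage is
$O(r^2\log N)$. They prove that $r$ is bounded independently of $N$ for
translation-invariant FMM-compressible operators. For variable
coefficients they obtain the bound $r_br_Kr_c+1$, in terms of the QTT
ranks of the three factors.

An unstructured coefficient has QTT rank of order $\sqrt N$. The product
bound then says no more than $r\le N$, which corresponds to dense storage.
This raises a basic question about the two kinds of compression:
\begin{quote}
\emph{If a matrix is FMM-compressible and has no other structure, can the
QTT format still represent it with nearly linear storage?}
\end{quote}
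The answer depends on the norm. In the Frobenius norm, on which the
standard QTT algorithms are based, it is no, even for matrices of rank one.
In the spectral norm, which controls the solution error and the quality of
a preconditioner, we show that it is yes at every fixed accuracy.

\subsection{Contributions and outline}

Let $N=2^d$, and let $R_\eps(A)$ be the least QTT rank of a matrix within
spectral distance $\eps$ of $A$. Take $0<\eps\le1/2$. In the first three
items, $\|A\|\le1$.

\begin{itemize}
\item \textbf{Low rank matrices.} The largest value of $R_\eps(A)$ over
matrices of rank at most $k\le N$ lies between
$\frac1{16}\min\{N,\sqrt{kN}/\eps\}$ and $8d\sqrt{kN}/\eps$
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). This determines it in all
three parameters, up to one logarithm.

\item \textbf{Hierarchical matrices.} For FMM-compressible matrices on a
uniform tree in fixed dimension, the worst case is again
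$\min\{N,\sqrt{kN}/\eps\}$, up to a factor $O(\log^3N)$
(Theorem~\ref{thm:fmm}). Here $k$ bounds the leaf size and the far-field
ranks at an accuracy of order $\eps/\log N$. For arbitrary dyadic block
trees with a fixed sparsity constant $C_{\rm sp}\ge2$, it is
$\min\{N,N^{2/3}+\sqrt{kN}/\eps\}$, up to the same factor
(Theorem~\ref{thm:H}).

\item \textbf{Inverses.} On a uniform tree the upper bound carries over to
$A^{-1}$. The price is a power of $\|A^{-1}\|$, further logarithms, and a
tighter accuracy in the definition of $k$ (Theorem~\ref{thm:inverse}).

\item \textbf{Rough coefficients.} For the Laplace volume equation on the
unit cube with $|b|,|c|\le1$ and small $\eps$, the worst case for both $A$
and $A^{-1}$ is $\min\{N,\sqrt N/\eps\}$, up to logarithms
(Theorem~\ref{thm:vie}). For nondegenerate coefficients in $[0,1]$ drawn
independently at the nodes, and a small fixed $\eps$, storage
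$O(N\log^3N)$ suffices. With probability tending to one, TT-SVD needs
storage $\Omega(N^2/\log^2N)$ for the same accuracy
(Theorem~\ref{thm:random} and Corollary~\ref{cor:ttsvd}).
\end{itemize}

The upper bounds come from one construction. We sweep the tree from fine
to coarse and set aside a few dominant directions at each level. What
remains is sampled at random, without bias, in a basis of matrices of QTT
rank one. The sampling error may be large in the Frobenius norm, but it is
spread over so many directions that its spectral norm is small.

Section~\ref{sec:back} fixes notation. Section~\ref{sec:ranks} gives the
construction and the rank bounds, Section~\ref{sec:inv} treats inverses,
and Section~\ref{sec:vie} treats the volume equation.
Appendix~\ref{sec:app} shows that such results cannot be obtained by
bounding one unfolding at a time.

\subsection{Scope and limitations}

The results concern the size of a representation. We give no fast solver
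and report no experiments. The constants and logarithms are such that the
gains are asymptotic. The dependence on $\eps$ is algebraic, and
necessarily so, which makes the comparison with the FMM relevant at the
low accuracies used for preconditioning.

The upper bounds apply to boundary integral equations whenever the stated
compressibility assumptions hold. We prove no lower bound for the lattices
of bodies tested in \cite{CRZ}.

\subsection{Related work}

\subsubsection{Hierarchical matrices and QTT ranks}
For the FMM and $\mathcal H$-matrices we refer to \cite{GR,GH}. The QTT
format is due to Oseledets \cite{Os10} and Khoromskij \cite{Kh}, and
TT-SVD is analysed in \cite{Os11}. The rank bounds in \cite{KKT,CRZ} rest
on Toeplitz structure and on coefficients of low QTT rank. For general
FMM-compressible matrices we know of no earlier bound better than the
trivial one, $r\le N$.

\subsubsection{Kronecker approximation in the spectral norm}
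Each QTT rank is a Kronecker rank across one cut of the binary index. In
the Frobenius norm, the best approximation across one cut is given by an
SVD \cite{VP}. Dressler, Uschmajew and Chandrasekaran \cite{DUC} show by
example that this solution can be poor in the spectral norm, and propose
an alternating semidefinite method. Dowling \cite{Do} estimates the
spectral error of such truncations in a random matrix model. Wang and Li
\cite{WL} do so for truncated Pauli expansions with random signs.

\subsubsection{Random sampling and quantum expanders}
Across a single cut, a large gap between the two norms is known in quantum
information. The projector onto a maximally entangled vector has full
Kronecker rank, yet quantum expanders approximate it in the spectral norm
by a few Kronecker products \cite{AS,Ha,AHL}. This fact motivated the
present work. The known obstruction to such approximations is entanglement
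spread \cite{HW,AHS}. Our lower bound examples use the same idea: they map
a vector of high Schmidt rank to one of low Schmidt rank.

We take the sampling of Pauli coefficients, and its analysis by a matrix
Bernstein inequality, from Gross \cite{Gr}. Keeping large components and
sampling small ones is familiar from matrix sparsification \cite{AM}. What
we add is a deflation that controls all cuts at once, for arbitrary
factors, with the optimal dependence on $k$, $N$ and $\eps$ up to a
logarithm.

\section{Background: QTT ranks and the spectral norm}\label{sec:back}

\subsection{Nomenclature}
Matrices are real, and $N=2^d$ with $d\ge2$. We write $\|\cdot\|$ for the
spectral and Euclidean norms, $\|\cdot\|_F$ and
$\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and
$E_{ij}=e_ie_j^T$. The symbols $\lesssim$ and $\gtrsim$ hide absolute
constants unless we say otherwise.

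An index is a string of $d$ bits, the coarsest first. \emph{Cut} $\ell$
separates the first $\ell$ bits from the rest:
\[
\R^N=\R^{2^\ell}\otimes\R^{n_\ell},\qquad n_\ell=2^{d-\ell}.
\]
The partial trace $\tr_\ell$ is the linear map with
$\tr_\ell(Y\otimes Z)=(\tr Z)\,Y$ for this splitting. When the cut is
understood, $\hat u$ denotes the vector $u$ reshaped to size
$2^\ell\times n_\ell$.

\subsection{QTT ranks}

\begin{definition}
Divide $X\in\R^{N\times N}$ into $4^\ell$ blocks of size $n_\ell$. The
\emph{unfolding} at cut $\ell$ has these blocks, vectorized, as its rows.
Let $r_\ell(X)$ be its rank. We set
\[
r(X)=\max_\ell r_\ell(X),\qquad
R_\eps(A)=\min\{r(X):\|A-X\|\le\eps\}.
\]
\end{definition}

Equivalently, $r_\ell(X)$ is the least number of Kronecker products across
cut $\ell$ that sum to $X$. It is therefore subadditive and
submultiplicative, and it is at most $\min\{4^\ell,4^{d-\ell}\}\le N$. If
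$X'$ is one of the blocks above, then $r(X')\le r(X)$. The unfolding of
$uv^T$ is $\hat u\otimes\hat v$, up to the order of rows and columns.

The numbers $r_\ell=r_\ell(X)$ are the smallest for which
\[
X_{ij}=G_1(i_1,j_1)\,G_2(i_2,j_2)\cdots G_d(i_d,j_d)
\]
with matrices $G_\ell(i_\ell,j_\ell)$ of size $r_{\ell-1}\times r_\ell$
\cite{Os11}. This is the QTT representation. Its storage
$\sum_\ell4r_{\ell-1}r_\ell$ lies between $r(X)^2$ and $4d\,r(X)^2$,
because $r_\ell\le4r_{\ell-1}$.

The TT-SVD algorithm computes such a representation by successive
truncated SVDs. Suppose that the unfolding of $A$ at cut $\ell$ is within
Frobenius distance $\delta_\ell$ of the matrices of the rank retained
there. Then the output $X$ satisfies \cite[Theorem 2.2]{Os11}
\begin{equation}\label{eq:ttsvd}
\|A-X\|_F^2\le\delta_1^2+\dots+\delta_{d-1}^2 .
\end{equation}

\subsection{Probabilistic tools}
We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tr}. Let $Z^i$
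be independent centred $N\times N$ matrices with $\|Z^i\|\le\rho$. Suppose
that $\sum_i\E Z^i(Z^i)^T$ and $\sum_i\E(Z^i)^TZ^i$ both have norm at most
$v$. Then
\begin{equation}\label{eq:bern}
\mathbb P\Big(\Big\|\sum_iZ^i\Big\|\ge t\Big)\le
2N\exp\Big(-\frac{t^2}{2v+2\rho t/3}\Big).
\end{equation}
Also, if an $m\times n$ matrix $Z$ has independent centred entries in
$[-1,1]$, then \cite[Theorem 4.4.5]{Ve}
\begin{equation}\label{eq:rmt}
\|Z\|\lesssim\sqrt{\max\{m,n\}}\quad\text{with probability at least }
1-2e^{-\max\{m,n\}}.
\end{equation}

\section{QTT ranks of hierarchically low rank matrices}\label{sec:ranks}

We first approximate block diagonal matrices with low rank blocks. A
hierarchical matrix is a short sum of these, each multiplied by a block
shift or a block permutation.

\subsection{Sampling the fine levels}

The real Pauli matrices
\[
W_0=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
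W_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
W_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
W_3=\begin{pmatrix}0&-1\\1&0\end{pmatrix}
\]
are orthogonal matrices, and they form an orthogonal basis of
$\R^{2\times2}$. Let $\omega$ be uniform on $\{0,1,2,3\}^d$. The
\emph{Pauli string}
$W_{>m}(\omega)=W_{\omega_{m+1}}\otimes\dots\otimes W_{\omega_d}$ then
ranges over an orthogonal basis of $\R^{n_m\times n_m}$. Expand
$Y=\sum_WY_W\otimes W$ in this basis across cut $m$, and define
\[
S_mY=n_m^2\,Y_W\otimes W\qquad\text{for }W=W_{>m}(\omega).
\]
The linear map $S_m$ acts as the identity on the first $m$ tensor factors.
On factor $j>m$ it acts by
$y\mapsto2\langle y,W_{\omega_j}\rangle W_{\omega_j}$, whose mean is the
identity. Writing $\E_j$ for the average over $\omega_j$ alone, we get
\begin{equation}\label{eq:mart}
\E_{m+1}S_m=S_{m+1},\qquad \E S_m=S_d=\mathrm{id}.
\end{equation}
Let $\bar S_m$ be the average of $S_m$ over $s$ independent samples
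$\omega^1,\dots,\omega^s$. \emph{The same samples are used for every $m$.}

\begin{definition}
For a matrix $U$ with $N$ rows, let $\Gamma_m(U)=n_m\tr_m(UU^T)$. We call
$Y$ \emph{$\tau$-flat at cut $m$} if $Y=UV^T$ with
\[
\|U\|,\|V\|\le1,\qquad\|\Gamma_m(U)\|,\|\Gamma_m(V)\|\le\tau .
\]
\end{definition}

\begin{lemma}\label{lem:sample}
Let $\tau>0$, $0<\eps\le1$ and $s\ge5d^2\tau/\eps^2$.
\begin{enumerate}
\item[(a)] If $Y$ is $\tau$-flat at cut $m$, then
$\|\bar S_mY-Y\|\le\eps$ with probability at least $1/2$.
\item[(b)] If $A_m$ is $\tau$-flat at cut $m$ for each $q\le m<d$, then
$\|\sum_{m=q}^{d-1}(\bar S_m-\bar S_{m+1})A_m\|\le\eps$ with probability
at least $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y=UV^T$ be $\tau$-flat at cut $m$. Since $WW^T=I$, distinct strings
are orthogonal, and $YY^T\preceq UU^T$, we have
\begin{equation}\label{eq:var}
\E(S_mY)(S_mY)^T=n_m^2\sum_WY_WY_W^T\otimes I=\Gamma_m(Y)\otimes I
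\preceq\Gamma_m(U)\otimes I\preceq\tau I .
\end{equation}
In the same way, $\E(S_mY)^T(S_mY)\preceq\tau I$.

For unit vectors $x,y\in\R^{2^m}$, put $U_x=(x^T\otimes I)U$ and
$V_y=(y^T\otimes I)V$. Then $n_m\|U_x\|_F^2=x^T\Gamma_m(U)x\le\tau$, and
likewise for $V_y$. Hence
\[
n_m^2|x^TY_Wy|=n_m|\langle U_xV_y^T,W\rangle|
\le n_m\|U_x\|_F\|V_y\|_F\le\tau .
\]
So $\|S_mY\|\le\tau$ for every $\omega$. By \eqref{eq:mart},
$\|S_{m+1}Y\|\le\tau$ and $\|Y\|\le\tau$ as well.

For (b), let $Z_m=(S_m-S_{m+1})A_m$ and $Z=\sum_mZ_m$. We have
$\E_{m+1}Z_m=0$, and $Z_{m'}$ does not depend on $\omega_{m+1}$ when
$m'>m$. All cross terms in $\E ZZ^T$ and $\E Z^TZ$ therefore vanish.
Subtracting a conditional mean decreases second moments in the
semidefinite order, so \eqref{eq:var} gives
\[
\E Z=0,\qquad\|Z\|\le2d\tau,\qquad
\E ZZ^T\preceq d\tau I,\qquad\E Z^TZ\preceq d\tau I .
\]
For (a), the same bounds hold with $Z=S_mY-Y$. In both cases we apply
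\eqref{eq:bern} to $s$ copies of $Z$ with $t=s\eps$. The failure
probability is at most
\[
2N\exp\Big(-\frac{3s\eps^2}{10d\tau}\Big)\le2\,(2e^{-3/2})^d\le\frac12 .
\qedhere
\]
\end{proof}

\subsection{Low rank blocks}

\begin{theorem}\label{thm:upper}
Let $A$ be block diagonal with $J=2^q$ blocks of equal size, where
$0\le q\le d$. Suppose that each block has norm at most one and rank at
most $k$, with $k\ge1$. For $0<\eps\le1$ there is a matrix $X$ with the
same block diagonal pattern such that
\[
\|A-X\|\le\eps,\qquad r(X)\le\frac{8d\sqrt{kN}}{\eps}.
\]
In particular, for $q=0$, this applies to every matrix of rank at most $k$
and norm at most one.
\end{theorem}

\begin{proof}
Put $R=d\sqrt{kN}/\eps$. The SVDs of the blocks give $A=UV^T$, where $U$
and $V$ are block diagonal, $\|U\|,\|V\|\le1$, and
$\|U\|_F^2,\|V\|_F^2\le kJ$. We first assume that $J\le R$, and set
\[
\tau=kN/R,\qquad s=\lceil5d^2\tau/\eps^2\rceil=\lceil5R\rceil\le6R .
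\]

\emph{Step 1: deflation.} Start with $U_d=U$. For $m=d-1,\dots,q$, let
$P_m$ be the spectral projector of $\Gamma_m(U_{m+1})$ for the eigenvalues
above $\tau$, and put
\[
U_m=((I-P_m)\otimes I)\,U_{m+1}.
\]
Define $P'_m$ and $V_m$ from $V$ in the same way. Because $m\ge q$, all
these matrices are block diagonal with $J$ blocks. We have
$\Gamma_m(U_m)=(I-P_m)\Gamma_m(U_{m+1})(I-P_m)$, and similarly for $V_m$.
Thus $A_m=U_mV_m^T$ is $\tau$-flat at cut $m$ for $q\le m<d$, and $A_d=A$.

Each removed direction uses up part of the Frobenius norm:
\[
\|U_{m+1}\|_F^2-\|U_m\|_F^2=\frac{\tr(P_m\Gamma_m(U_{m+1}))}{n_m}
\ge\frac{\tau\,2^m}{N}\rank P_m .
\]
Summing over $m$ and using $\|U\|_F^2\le k2^q$, we obtain
\begin{equation}\label{eq:budget}
\sum_{m=q}^{d-1}2^{m-q}\rank P_m\le\frac{kN}{\tau}=R .
\end{equation}
The same bound holds for the $P'_m$.

\emph{Step 2: sampling.} Define
\begin{equation}\label{eq:X}
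X=\bar S_qA_q+\sum_{m=q}^{d-1}\bar S_{m+1}(A_{m+1}-A_m).
\end{equation}
This matrix is block diagonal. Since $\bar S_dA_d=A$, rearranging the sum
gives
\[
X-A=\sum_{m=q}^{d-1}(\bar S_m-\bar S_{m+1})A_m .
\]
By Lemma~\ref{lem:sample}(b), $\|A-X\|\le\eps$ with probability at least
$1/2$. Fix samples for which this holds.

\emph{Step 3: ranks.} At a cut $\ell<q$, at most $2^\ell\le J\le R$ blocks
of $X$ are nonzero. Now let $\ell\ge q$. The term $\bar S_qA_q$ and the
terms of \eqref{eq:X} with $m<\ell$ all have the form
$\sum_{i=1}^sY_i\otimes W_{>\ell}(\omega^i)$. Their sum therefore has rank
at most $s$ at cut $\ell$.

Consider a term with $m\ge\ell$. We have
\[
A_{m+1}-A_m=(P_m\otimes I)A_{m+1}
+((I-P_m)\otimes I)A_{m+1}(P'_m\otimes I).
\]
The map $\bar S_{m+1}$ does not act on the first $m$ factors. So this term
of \eqref{eq:X} equals $(P_m\otimes I)Y+Y'(P'_m\otimes I)$ with $Y$ and
$Y'$ block diagonal.

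Let $\mathcal P_j\subset\R^{2^{\ell-q}}\otimes\R^{2^{m-\ell}}$ be the
range of the $j$th diagonal block of $P_m$. Slice a basis of
$\mathcal P_j$ along the second factor. The slices span a space
$\mathcal G_j\subset\R^{2^{\ell-q}}$ with
\[
\mathcal P_j\subset\mathcal G_j\otimes\R^{2^{m-\ell}},\qquad
\dim\mathcal G_j\le2^{m-\ell}\dim\mathcal P_j .
\]
The $j$th diagonal block of $(P_m\otimes I)Y$ has its range in
$\mathcal G_j\otimes\R^{n_\ell}$. It is thus a sum of products
$(ge_a^T)\otimes Z_{g,a}$, where $g$ runs over a basis of $\mathcal G_j$
and $1\le a\le2^{\ell-q}$. Counting these products for all $j$ gives
\[
r_\ell((P_m\otimes I)Y)\le\sum_j2^{\ell-q}\dim\mathcal G_j
\le2^{m-q}\rank P_m .
\]
By transposition, $r_\ell(Y'(P'_m\otimes I))\le2^{m-q}\rank P'_m$. Now
\eqref{eq:budget} yields $r_\ell(X)\le s+2R\le8R$.

\emph{Step 4: many blocks.} If $J>R$, no deflation is needed. The matrices
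$\Gamma_q(U)$ and $\Gamma_q(V)$ are diagonal with entries at most $kN/J$.
So $A$ is $(kN/J)$-flat at cut $q$. By Lemma~\ref{lem:sample}(a) we may
take $X=\bar S_qA$ with $s=\lceil5R^2/J\rceil$. Since $R^2\ge N\ge J$, we
have $s\le6R^2/J\le6R$.

For $\ell\ge q$ we have $r_\ell(X)\le s$. For $\ell<q$, at most $2^\ell$
blocks are nonzero, and they lie in the span of the $2^{q-\ell}s$ matrices
$E_{jj}\otimes W_{>q}(\omega^i)$. Hence
$r_\ell(X)\le\min\{2^\ell,2^{q-\ell}s\}\le\sqrt{Js}\le\sqrt6\,R$.
\end{proof}

\begin{corollary}\label{cor:frob}
If $\|A\|_F\le1$ and $0<\eps\le1$, then
$R_\eps(A)\le32\,d\,g^{3/2}\sqrt N/\eps$, where
$g=\lceil\log_2(2/\eps)\rceil$.
\end{corollary}

\begin{proof}
For $1\le j\le g$, let $A^{(j)}$ be the part of the SVD of $A$ with
singular values in $(2^{-j},2^{1-j}]$, and let $k_j$ be its rank. The
remainder has norm at most $\eps/2$, and $\sum_j4^{-j}k_j\le1$. Apply
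Theorem~\ref{thm:upper} to each nonzero $2^{j-1}A^{(j)}$, with accuracy
$2^{j-1}\eps/(2g)\le1$. After rescaling, the errors sum to at most
$\eps/2$. The ranks sum to at most
$32dg\sqrt N\eps^{-1}\sum_j2^{-j}\sqrt{k_j}$. The last sum is at most
$\sqrt g$ by the Cauchy--Schwarz inequality.
\end{proof}

\paragraph{Lower bounds.} Sampling succeeds because the error has many
directions in which to spread. To prevent this, we confine the range of
the matrix to a small product subspace.

\begin{lemma}\label{lem:lower}
Suppose that the unfolding of $Y$ at cut $\ell$ has exactly $w$ nonzero
singular values, all equal. Suppose also that the range of $Y$ lies in
$\mathcal L_1\otimes\mathcal L_2$ across that cut, with
$\dim\mathcal L_1,\dim\mathcal L_2\le p$. Then, for all $E$ and all $X$
with $r(X)\le w$,
\[
p\,\|Y+E-X\|\ge\|Y\|_F\sqrt{1-r(X)/w}-\|E\|_F .
\]
\end{lemma}

\begin{proof}
The orthogonal projector $\Pi$ onto $\mathcal L_1\otimes\mathcal L_2$ is a
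single Kronecker product, so $r_\ell(\Pi X)\le r(X)$. The Eckart--Young
theorem for the unfolding gives
$\|Y-\Pi X\|_F\ge\|Y\|_F\sqrt{1-r(X)/w}$. On the other hand,
$Y-\Pi X=\Pi(Y+E-X)-\Pi E$, and $\rank\Pi\le p^2$.
\end{proof}

\begin{theorem}\label{thm:lower}
For $1\le k\le N$ and $0<\eps\le1/2$, there is a matrix $A$ of norm one
and rank at most $k$ such that
\[
R_\eps(A)\ge\frac1{16}\min\Big\{N,\frac{\sqrt{kN}}{\eps}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $\ell=\lfloor d/2\rfloor$. Let $a$ be the largest power of two with
$a\le\sqrt k$, and put $n=2^\ell/a$. Let $t$ be the largest power of two
with $t\le\min\{n,1/(2\eps)\}$. Identify each side of cut $\ell$ with
$\R^a\otimes\R^n$. If $d$ is odd, use half of the coordinates on the right
side and pad with zeros. Set
\[
A=\frac1{\sqrt{tn}}\sum_{\alpha,\beta\le a}\ \sum_{i\le t,\ j\le n}
(E_{\alpha\beta}\otimes E_{ij})\otimes(E_{\beta\alpha}\otimes E_{ij}).
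\]
After reordering the factors, this is the Kronecker product of the swap on
$\R^a\otimes\R^a$ with $uv^T$, where
\[
u=t^{-1/2}\sum_{i\le t}e_i\otimes e_i,\qquad
v=n^{-1/2}\sum_{j\le n}e_j\otimes e_j .
\]
Thus $\|A\|=1$, $\rank A=a^2\le k$ and $\|A\|_F=a$.

The defining sum is an SVD of the unfolding, with $w=a^2tn=at2^\ell$ equal
singular values. Lemma~\ref{lem:lower}, with $p=at$ and $E=0$, gives
\[
R_\eps(A)\ge(1-t^2\eps^2)\,w\ge\tfrac34\,at2^\ell .
\]
If $t=n$, the right side is $\frac344^\ell\ge\frac38N$. Otherwise
$t>1/(4\eps)$, and the right side is at least
$\frac34\cdot\frac{\sqrt k}2\cdot\frac1{4\eps}\sqrt{N/2}
\ge\sqrt{kN}/(16\eps)$.
\end{proof}

\begin{remark}
With $a=1$ and $t=n$, the same formula gives a matrix of rank one and norm
one. By Eckart--Young, every approximation with Frobenius error at most
$1/2$ has QTT rank at least $3N/8$. So Theorem~\ref{thm:upper} fails in
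the Frobenius norm.
\end{remark}

\subsection{FMM-compressible matrices on a uniform tree}\label{ssc:fmm}

Let $N=2^{DL}N_0$, where $L\ge1$ and $N_0$ is a power of two. We arrange
the indices in a uniform $D$-dimensional tree in Morton order, with $N_0$
indices in each leaf. The boxes of level $l\le L$ carry labels in
$\{0,\dots,2^l-1\}^D$. Two boxes of one level are \emph{adjacent} if their
labels differ by at most one in each coordinate. Only this index structure
matters, so the boxes may belong to a parameter domain or a reference
lattice. We write $\nu=7^DL$.

\begin{definition}
The matrix $A$ is \emph{$(k,\delta)$-compressible} if $k\ge N_0$ and, for
all non-adjacent boxes $Q,Q'$ of the same level, the block $A(Q,Q')$ is
within spectral distance $\delta$ of a matrix of rank at most $k$.
\end{definition}

This is the FMM-compressibility of \cite{CRZ}, required only for pairs of
boxes. We assume no relation between different blocks.

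\begin{theorem}\label{thm:fmm}
Let $0<\eps\le1$. If $\|A\|\le1$ and $A$ is
$(k,\eps/(2\nu))$-compressible, then
\[
R_\eps(A)\le2^{D+4}\nu^2d\,\frac{\sqrt{kN}}\eps
=O_D\Big(\frac{\sqrt{kN}}{\eps}\log^3N\Big).
\]
For $N_0\le k\le N$ and $\eps\le1/2$, some such matrix has
$R_\eps(A)\ge\frac1{16}\min\{N,\sqrt{kN}/\eps\}$.
\end{theorem}

\begin{proof}
We use the usual FMM partition. Its blocks are the pairs of non-adjacent
boxes with adjacent parents, together with the pairs of adjacent leaves.
In each pair, the labels differ by some $z\in\{-3,\dots,3\}^D$. Grouping
the blocks by level and by $z$ writes $A$ as a sum of at most $\nu$
matrices
\[
\Lambda\,(T_z\otimes I).
\]
Here $T_z(x,x')=1$ if the labels satisfy $x'=x+z$, and $T_z(x,x')=0$
otherwise. The matrix $\Lambda$ is block diagonal, and each of its blocks
is zero or a submatrix of $A$.

Suppose that $A$ is $(k,\delta)$-compressible. Replace every block of the
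partition by its SVD truncated to rank $k$, which does not increase its
norm. Since $\|T_z\|\le1$, the resulting matrix $\tilde A$ satisfies
\begin{equation}\label{eq:tilde}
\|A-\tilde A\|\le\nu\delta .
\end{equation}

Next we recall why $r(T_z\otimes I)\le2^D$ (compare \cite{KKT}). A cut
splits each coordinate of a label as $x=2^j\xi+\eta$, with
$0\le\eta<2^j$. In that coordinate, $x'-x=z$ means that $\xi'-\xi=\chi$
and $\eta'-\eta=z-2^j\chi$ for some integer $\chi$. Since
$|\eta'-\eta|<2^j$, at most two values of $\chi$ occur. Each choice of
these values in the $D$ coordinates gives one Kronecker product.

Now take $\delta=\eps/(2\nu)$ and apply Theorem~\ref{thm:upper} to each
truncated $\Lambda$, with accuracy $\delta$. The total error is at most
$2\nu\delta=\eps$. The total rank is at most
$\nu\cdot2^D\cdot8d\sqrt{kN}/\delta$.

The lower bound is Theorem~\ref{thm:lower}, because every submatrix of a
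matrix of rank at most $k$ has rank at most $k$.
\end{proof}

\subsection{General block trees}

On an unstructured tree, the positions of the near-field blocks also carry
information. This costs an additional term.

\begin{definition}
A \emph{dyadic block tree} starts from the whole matrix and recursively
splits some blocks into four equal quarters. Its \emph{sparsity constant}
is the largest number of its blocks of one level, split or not, in one
block row or block column \cite{GH}. Let $\mathcal H(k,C_{\rm sp})$ be the
set of matrices of norm at most one that admit such a tree with sparsity
constant at most $C_{\rm sp}$ and all unsplit blocks of rank at most $k$.
\end{definition}

\begin{theorem}\label{thm:H}
For an integer $C_{\rm sp}\ge2$, $1\le k\le N$ and $0<\eps\le1/2$,
\[
\frac1{20}\min\Big\{N,\ N^{2/3}+\frac{\sqrt{kN}}\eps\Big\}
\le\max_{A\in\mathcal H(k,C_{\rm sp})}R_\eps(A)
\le4C_{\rm sp}N^{2/3}+8C_{\rm sp}^2d^3\,\frac{\sqrt{kN}}\eps .
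\]
\end{theorem}

\begin{proof}
Let $q_0=\lceil2d/3\rceil$. We keep exactly the part of $A$ covered by the
blocks of level $q_0$ in the tree. At cuts $\ell\le q_0$, this part has at
most $C_{\rm sp}2^{q_0}$ nonzero blocks. At later cuts, its rank is at
most $4^{d-q_0}\le2^{q_0}$.

The rest of $A$ consists of unsplit blocks of levels $q<q_0$. By K\H onig's
edge colouring theorem, those of level $q$ can be grouped into
$C_{\rm sp}$ matrices $\Lambda(T\otimes I)$. Here $\Lambda$ is block
diagonal and $T$ is a permutation matrix of size $2^q$. Replace each
$\Lambda$ by the matrix $X$ of Theorem~\ref{thm:upper}, with accuracy
$\eps/(dC_{\rm sp})$. At cuts $\ell\ge q$, multiplication by $T\otimes I$
does not increase the rank. At cuts $\ell<q$, the product $X(T\otimes I)$
has at most $2^q$ nonzero blocks. Adding the ranks of these at most
$dC_{\rm sp}$ products, and using $\sum_{q\le q_0}2^q\le4N^{2/3}$, gives
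the upper bound.

For the lower bound, let $p=\lfloor d/3\rfloor$. Let $A$ be block diagonal
with blocks of size $2^p$, among which each of the $4^p$ Pauli strings
occurs equally often. At every level, each block row and block column of
$A$ contains exactly one nonzero block. Splitting the nonzero blocks down
to size one shows that $A\in\mathcal H(1,2)$.

The unfolding at cut $d-p$ has $4^p$ equal singular values, and
$\|A\|_F^2=N$. If $\|A-X\|\le1/2$, then $\|A-X\|_F^2\le N/4$. By
Eckart--Young, $r(X)\ge\frac344^p\ge N^{2/3}/4$. The class also contains
the matrix of Theorem~\ref{thm:lower}. The two bounds combine because
$\min\{N,x+y\}\le x+\min\{N,y\}$ for $x,y\ge0$.
\end{proof}

\section{QTT-compressed inverses}\label{sec:inv}

We return to the uniform tree of Section~\ref{ssc:fmm}. To bound the
far-field ranks of $A^{-1}$, we use polynomial approximation, as Demko,
Moss and Smith \cite{DMS} did for band matrices.

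\begin{theorem}\label{thm:inverse}
Let $\|A\|\le1$, $\|A^{-1}\|\le\kappa$ and $0<\eps\le1$. Suppose that $A$
is $(k,\delta)$-compressible with $\delta=\eps/(8\nu^2\kappa^2)$. Then
\[
R_\eps(A^{-1})\le C_D\,d^{7/2}\,\kappa
\Big(\kappa\log\frac{2\kappa d}\eps\Big)^{(D+1)/2}\frac{\sqrt{kN}}\eps ,
\]
where $C_D$ depends only on $D$. In particular, some $X$ of at most this
QTT rank satisfies $\|I-XA\|\le\eps$.
\end{theorem}

\begin{proof}
Put $\eta=\eps/(2\nu)$. By \eqref{eq:tilde},
$\|A-\tilde A\|\le\eta/(4\kappa^2)$. Hence $\|\tilde A\|\le2$,
$\|\tilde A^{-1}\|\le2\kappa$ and $\|A^{-1}-\tilde A^{-1}\|\le\eta/2$.

Let $\mu=\lceil2\kappa\ln(8\kappa/\eta)\rceil$. The scaled Chebyshev
polynomial of degree $\mu$ provides a polynomial $p$ of degree less than
$\mu$ with
\[
|1-xp(x)|\le2\Big(\frac{4\kappa-1}{4\kappa+1}\Big)^\mu
\le2e^{-\mu/(2\kappa)}\le\frac\eta{4\kappa}
\qquad\text{for }\frac1{4\kappa^2}\le x\le4 .
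\]
So $Y=p(\tilde A^T\tilde A)\tilde A^T$ is within $\eta/2$ of
$\tilde A^{-1}$, and within $\eta$ of $A^{-1}$.

We now bound the rank of $Y(Q,Q')$ for non-adjacent boxes $Q,Q'$. Let $w$
be the power of two with $2\mu\le w<4\mu$, and put
$\varrho=(3w)^D\nu k$. If $Q$ has fewer than $w$ leaves along a side, then
$Y(Q,Q')$ has at most $w^DN_0\le\varrho$ rows. Otherwise, call the boxes
that are $w$ times smaller than $Q$ \emph{cells}.

For a cell $P$, let $\far(P)$ be the union of the cells not adjacent to
it. The matrix $\tilde A(P,\far(P))$ meets at most $7^D$ blocks of the FMM
partition on each level. Its rank is therefore at most $\nu k$. Let $F$ be
$\tilde A$ with this submatrix set to zero for every cell $P$ inside $Q$
or a box adjacent to $Q$. Define $F'$ from $\tilde A^T$ in the same way.
Then $\tilde A-F$ and $\tilde A^T-F'$ have rank at most $\varrho$.

On the rows of those cells, $F$ and $F'$ couple only adjacent cells. A
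product of at most $w$ such factors cannot lead from $Q$ to $Q'$. Hence
the $(Q,Q')$ block of $p(F'F)F'$ vanishes.

For any square matrices $M$ and $M'$, telescoping gives
$p(M)-p(M')=\sum_{i<\deg p}M^i(M-M')p_i(M')$ with some polynomials $p_i$.
Since $\rank(\tilde A^T\tilde A-F'F)\le2\varrho$, we conclude that
\[
\rank Y(Q,Q')\le\rank\big(Y-p(F'F)F'\big)
\le2(\mu-1)\varrho+\varrho\le2\mu\varrho .
\]
Thus $A^{-1}/\kappa$ is $(2\mu\varrho,\eta/\kappa)$-compressible, and
$2\mu\varrho\le2\cdot12^D\mu^{D+1}\nu k$. Apply Theorem~\ref{thm:fmm} to
it with accuracy $\eps/\kappa$.
\end{proof}

\section{Volume integral equations with rough coefficients}\label{sec:vie}

We now show that the bounds above are attained by \eqref{eq:IE} itself. We
use the volume discretization of \cite{CRZ}, placed on the unit cube. Let
$N=8^L$ and $h=2^{-L}$. Let $x_i$ be the cell centres of the uniform grid
on $[0,1]^3$, in Morton order. Set
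\[
A=I+\sB K\sC,\qquad
K_{ij}=\frac{h^3}{4\pi|x_i-x_j|}\quad(i\ne j),\qquad K_{ii}=0,
\]
where $\sB$ and $\sC$ are diagonal with entries $b_i,c_i\in[-1,1]$.

At most $26j^2$ nodes lie at maximum-norm distance $jh$ from a given node.
Therefore
\[
\sum_jK_{ij}^2\le\frac{26h^3}{16\pi^2}\le\frac{\theta^2}N,
\qquad\theta=0.41 .
\]
It follows that $\|K\|_F\le\theta$, and that every row sum of $K$ is at
most $\theta$. In particular, $A$ is invertible. For
$M\in\{A,A^{-1}\}$ we have
\begin{equation}\label{eq:G}
M=I\pm\sB G\sC,\qquad G=K(I+\Delta K)^{-1}=(I+K\Delta)^{-1}K .
\end{equation}
Here $\Delta=0$ and the sign is $+$ for $M=A$, while $\Delta=\sC\sB$ and
the sign is $-$ for $M=A^{-1}$. In both cases,
\begin{equation}\label{eq:HS}
\|M-I\|_F\le\frac\theta{1-\theta}<0.7 .
\end{equation}

\subsection{Arbitrary bounded coefficients}

\begin{theorem}\label{thm:vie}
Let $M\in\{A,A^{-1}\}$ and $0<\eps\le1/2$. For all $b,c\in[-1,1]^N$,
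\[
R_\eps(M)\lesssim\frac{\sqrt N}\eps\,\log N\,\log^{3/2}\frac1\eps .
\]
Conversely, let $L\ge4$ and let $\eps$ be below an absolute constant. Then
there are $b,c\in\{0,\pm1\}^N$ for which
$R_\eps(M)\gtrsim\min\{N,\sqrt N/\eps\}$ for both choices of $M$.
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:HS}, Corollary~\ref{cor:frob} and
$r(I)=1$.

For the lower bound, let $Q$ and $Q'$ be the boxes of side $1/8$ at two
opposite corners. Each has $N'=2^{d-9}$ nodes. On $Q\times Q'$,
\[
K_{ij}=\frac\gamma{N'}(1+\zeta_{ij}),\qquad0\le\zeta_{ij}\le\frac13,
\qquad\gamma=\frac1{2048\sqrt3\,\pi}.
\]
Consider cut $\ell=\lfloor(d-9)/2\rfloor$ of $\R^{N'}$. For a power of two
$t\le2^\ell$, define the unit vector $u_t$ by
$\hat u_t=H_t\otimes\mathbf 1/\sqrt{N'}$. Here $H_t$ is a Hadamard matrix
of order $t$, and $\mathbf 1$ is the all-ones matrix of the required size.
Then $\hat u_t$ has exactly $t$ nonzero singular values, all equal.

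Assume that $\eps\le\gamma/3$, and let $t$ be the largest power of two
with $t\le\min\{2^\ell,\gamma/(3\eps)\}$. Put $u=u_t$ and $v=u_{2^\ell}$.
Take $b=\sqrt{N'}u$ on $Q$ and $c=\sqrt{N'}v$ on $Q'$, and let both vanish
elsewhere. Since $\sC\sB=0$, formula \eqref{eq:G} gives
\[
M(Q,Q')=\pm\gamma(uv^T+E),\qquad\|E\|_F\le1/3 .
\]
Let $\|M-X\|\le\eps$ and $r(X)\le w=t2^\ell$. Apply Lemma~\ref{lem:lower},
with $Y=uv^T$ and $p=t$, to the block $\pm X(Q,Q')/\gamma$. It gives
\[
\sqrt{1-r(X)/w}\le\frac{t\eps}\gamma+\frac13\le\frac23 .
\]
Hence $R_\eps(M)\ge\frac59t2^\ell\gtrsim\min\{N,\sqrt N/\eps\}$.
\end{proof}

\subsection{Random coefficients}

For random coefficients, an approximation of low rank can be accurate in
the spectral norm only if it is very inaccurate in the Frobenius norm.

\begin{theorem}\label{thm:random}
Let the pairs $(b_i,c_i)$ be independent samples from a fixed distribution
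on $[0,1]^2$, with $\Var b_i>0$ and $\Var c_i>0$. The case $b=c$ is
allowed. There are $\eps_0,c_0>0$, depending only on this distribution,
for which the following holds with probability tending to one as
$N\to\infty$. For $M\in\{A,A^{-1}\}$, every $X$ with $\|M-X\|\le\eps_0$
satisfies
\[
r(X)\ge c_0\sqrt N\qquad\text{and}\qquad
r(X)\ge\frac{c_0N}{(1+\|M-X\|_F)^2}.
\]
\end{theorem}

\begin{proof}
Put $\eps_0=\Var b_1\Var c_1/300$. Define vectors of norm at most one by
\[
e_i=\frac1{\sqrt N},\qquad u_i=\frac{b_i-\E b_1}{\sqrt N},\qquad
v_i=\frac{c_i-\E c_1}{\sqrt N}.
\]
We first show that, with probability tending to one,
\begin{equation}\label{eq:test}
|e^T(M-I)v|\ge2\eps_0,\qquad|u^T(M-I)v|\ge2\eps_0 .
\end{equation}

The row sum bound and the Neumann series give
$(I+\Delta K)^{-1}e\ge0.3\,e$ entrywise. Also $K$ has nonnegative entries,
and its off-diagonal entries are at least $1/(4\sqrt3\pi N)$. So
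$e^TGe\ge0.3\,e^TKe\ge1/100$ for every realization.

Next, write
\[
\sB e=(\E b_1)\,e+\xi_1,\qquad\sB u=(\Var b_1)\,e+\xi_2,\qquad
\sC v=(\Var c_1)\,e+\xi_3 .
\]
Each $\xi_j$ has independent centred entries of variance at most $1/N$.
Thus $\E\|K\xi_j\|^2\le\|K\|_F^2/N\to0$. By the two formulas for $G$ in
\eqref{eq:G} and the symmetry of $K$, both $\|G\xi_j\|$ and
$\|G^T\xi_j\|$ are at most $2\|K\xi_j\|$. Hence, in probability,
\[
e^T\sB G\sC v=\E b_1\Var c_1\cdot e^TGe+o(1),\qquad
u^T\sB G\sC v=\Var b_1\Var c_1\cdot e^TGe+o(1).
\]
Since $\E b_1\ge\Var b_1$, both main terms are at least $3\eps_0$. This
proves \eqref{eq:test}.

Take the cut $\ell=\lfloor d/2\rfloor$. By \eqref{eq:rmt}, we also have
$\|\hat u\|,\|\hat v\|\lesssim N^{-1/4}$ with probability tending to one.
From now on we work on these events.

Let $\|M-X\|\le\eps_0$, and put $Y=X-I$ and $r=r(X)$. By \eqref{eq:HS},
$X\ne0$ and $\|Y\|\le1$. So $r_\ell(Y)\le r+1\le2r$. We will use the
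inequality
\[
|\langle Z,Z'\rangle|\le\sqrt{\rank Z}\;\|Z\|_F\,\|Z'\| .
\]
The vector $e$ is a Kronecker product, so $y=Y^Te$ satisfies
$\rank\hat y\le2r$ and $\|y\|\le1$. By \eqref{eq:test},
\[
\eps_0\le|e^TYv|=|\langle\hat y,\hat v\rangle|\lesssim\sqrt r\,N^{-1/4}.
\]
This is the first claim. For the second, pair the unfolding of $Y$ with
the unfolding $\hat u\otimes\hat v$ of $uv^T$:
\[
\eps_0\le|u^TYv|\le\sqrt{2r}\,\|Y\|_F\|\hat u\|\|\hat v\|
\lesssim\sqrt{r/N}\,\big(1+\|M-X\|_F\big).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:ttsvd}
On the event of Theorem~\ref{thm:random}, the following hold for
$M\in\{A,A^{-1}\}$, with constants depending on the distribution.
\begin{enumerate}
\item[(a)] $\sqrt N\lesssim R_{\eps_0}(M)\lesssim\sqrt N\log N$.
\item[(b)] Let $X$ be the output of TT-SVD applied to $M$, with any
positive ranks. If $\|M-X\|\le\eps_0$, then $r(X)\gtrsim N/\log N$.
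\item[(c)] Let $X$ have a Frobenius residual no larger than that of the
identity, that is, $\|AX-I\|_F\le\|A-I\|_F$. If
$\|A^{-1}-X\|\le\eps_0$, then $r(X)\gtrsim N$.
\item[(d)] $R_\eps(M)\gtrsim\min\{N,\eps^{-2}\}$ for all
$0<\eps\le\eps_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) combines Theorems~\ref{thm:vie} and~\ref{thm:random}. The other
parts follow from the second bound in Theorem~\ref{thm:random}. In (b),
$\|M-X\|_F\le\sqrt d$ by \eqref{eq:ttsvd}, \eqref{eq:HS} and $r(I)=1$. In
(c), $\|A^{-1}-X\|_F\le\|A^{-1}\|\,\theta<1$. In (d),
$\|M-X\|_F\le\sqrt N\eps$ whenever $\|M-X\|\le\eps$.
\end{proof}

\begin{remark}
A \emph{relative} Frobenius tolerance hides this behaviour. Here
$\|M\|_F\sim\sqrt N$, so by \eqref{eq:HS} the identity matrix meets any
fixed relative tolerance once $N$ is large. By \eqref{eq:test}, it does
not approximate $M$ to within $\eps_0$ in the spectral norm.
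\end{remark}

\section{Conclusions}

On a uniform tree and at fixed spectral accuracy, the QTT format stores
every FMM-compressible matrix of bounded norm in $kN$ numbers, up to
logarithms. No translation invariance or regularity of the coefficients is
needed. What is lost in the worst case is the rapid convergence in $\eps$:
the storage grows like $kN/\eps^2$ until it reaches $N^2$.

For random coefficients, the good approximations have large Frobenius
error. Neither TT-SVD nor minimization of the Frobenius residual can find
them. It would be useful to have rounding and inversion algorithms that
sample in the manner of \eqref{eq:X}.

We leave three questions open. Can the logarithm in
Theorem~\ref{thm:upper} be removed? Is the rate $\sqrt N/\eps$ also
attained by random coefficients, for which we proved only the lower bounds
in Corollary~\ref{cor:ttsvd}? Can the product $r_br_c$ in the bound of
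\cite{CRZ} be reduced in the spectral norm when it is already below
$\sqrt N$?

\appendix
\section{One cut at a time is not enough}\label{sec:app}

In the Frobenius norm, \eqref{eq:ttsvd} reduces QTT approximation to
separate estimates for the unfoldings. No such reduction holds in the
spectral norm. This is why the proof of Theorem~\ref{thm:upper} has to
treat all cuts together.

\begin{proposition}
For all large $d$ there is a matrix $A$ of rank one and norm one with the
following properties. For every cut $\ell$ and every $0<\eps\le1$, some
$X$ satisfies $\|A-X\|\le\eps$ and $r_\ell(X)\lesssim d^2/\eps^2$. Yet
$R_{1/2}(A)\gtrsim\sqrt N/d$.
\end{proposition}

\begin{proof}
Take $A=uv^T$, where $u$ and $v$ have independent uniform entries
$\pm N^{-1/2}$. By \eqref{eq:rmt}, with probability tending to one,
\[
\|\hat u\|^2,\ \|\hat v\|^2\lesssim\max\{2^\ell,n_\ell\}/N
\qquad\text{at every cut }\ell .
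\]
Since $\Gamma_\ell(u)=n_\ell\hat u\hat u^T$, the matrix $A$ is then
$O(1)$-flat at every cut $\ell\ge d/2$. Lemma~\ref{lem:sample}(a) gives
the first claim at these cuts. For $\ell<d/2$, reverse the order of the
bits.

For the second claim, fix $v$. If $r(X)\le r$, the entries of $Xv$ are
polynomials of degree at most $d$ in the entries of the QTT cores. After
padding with zeros, we may regard them as fixed polynomials in $p=4dr^2$
variables. Warren's theorem, in the form given in \cite{Al}, states that
$N\ge p$ such polynomials have at most $(8edN/p)^p$ sign patterns in
$\{-,0,+\}^N$.

If $\|A-X\|\le1/2$, then $\|u-Xv\|\le1/2$. The signs of $u$ and $Xv$ then
differ in at most $N/4$ places. For one fixed pattern, this has
probability at most $e^{-N/8}$ by Hoeffding's inequality. Take
$r=\lfloor c_1\sqrt N/d\rfloor$ with a small absolute constant $c_1$. Then
$p\le N$ and $(8edN/p)^p\le e^{N/16}$. Hence $R_{1/2}(A)>r$ with
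probability at least $1-e^{-N/16}$.
\end{proof}

\end{document}
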